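# Continuity Tests and Smoothness Rates for Quadratic Program Based Controllers with Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract— A controller defined by a strictly convex quadratic program (QP) can jump at states where a constraint vanishes, as control Lyapunov function (CLF) constraints do on their targets. Morris, Powell and Ames gave sufficient conditions for continuity at such states. This paper gives necessary and sufficient conditions and shows how much smoothness comes with continuity.**

**The main result allows any number of CLF constraints, along with other equalities and inequalities. Under rank and feasibility hypotheses, continuity at a state is equivalent to linear equations on the minimizer at that state alone. Under a strict decay margin and independence of the outputs, their input channels and the other binding constraints, continuity near a state is equivalent to Lipschitz continuity near it.**

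**A second result allows arbitrary degeneracy but requires polynomial data. For degree $d$, $m\ge2$ states and $n$ inputs, let $\Theta=d(1+n/m)$. Continuity implies Hölder continuity with exponent $(87\Theta)^{-(m-1)}$ at a point and $(87\Theta)^{-m}$ on a cube. Both statements become false if 87 is replaced by a positive constant below $1/20$.**

## I. Introduction

Many controllers for legged robots solve a QP at every state. Each control objective enters as an inequality on the derivative of a CLF, while torque and contact conditions enter as further constraints [3], [4]. For Lipschitz dynamics, the closed loop is well posed if the minimizer is Lipschitz in the state. This property is usually obtained from a constraint qualification. However, a CLF constraint reads $0\le0$ on its target, so the standard qualifications fail at the very states the controller is built to reach.

Morris, Powell and Ames [21] proved a continuity theorem for such vanishing constraints. Their conditions are only sufficient, the decisive one is a limit over all nearby states, and the conclusion is continuity at one point without a rate. As Section IV shows, the limit condition also fails for the rapidly exponentially stabilizing CLFs that motivated it, whenever the decay rate is strictly below its usual bound.

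This paper starts from a closed-form necessary and sufficient test that contains their theorem (Proposition 1). That test is classical in substance, and it is still a limit. The contributions are the following two results.

The first concerns QPs with several CLF constraints (Theorem 3). Assume a constant rank condition and the existence of some continuous feasible feedback that satisfies the other inequalities strictly. Then the limit can be replaced by linear equations on the minimizer at a single state. Under a strict margin and an independence condition, the controller is Lipschitz near a state exactly when it is continuous there and at all nearby states. Neither strict complementarity nor strict feasibility of the CLF constraints is assumed.

The second concerns polynomial data with no constraint qualification (Theorems 4 and 5). For $m\ge2$, the reciprocals of the worst Hölder exponents of a continuous minimizer are determined in all three parameters $m,n,d$, up to an absolute constant in the base. They do not depend on the number of constraints, and their order is attained by programs that satisfy every hypothesis of [21]. The pointwise rate extends to smooth data whose feasibility margin vanishes to finite order (Corollary 1).

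## II. Background

For a state $x\in R^m$, consider

$$
\mathcal P(x)=\begin{cases}\operatorname{argmin}_{u\in R^n}&\frac12u^TH(x)u+c(x)^Tu\\ \text{subject to}&A_i(x)u=b_i(x),\quad i\in E\\ &A_i(x)u\le b_i(x),\quad i\in\{1\dots p\}\setminus E.\end{cases}\tag{1}
$$

Throughout, the data $H,c,A,b$ are continuous, and $H$ is symmetric positive definite on the region under study. Let $\Phi(x)$ be the feasible set, let $X=\{x:\Phi(x)\ne\emptyset\}$, and let $u(x)$ be the unique minimizer for $x\in X$. Continuity is understood relative to $X$. We fix $x^*\in X$ and write $u^*=u(x^*)$.

### A. Literature on the Regularity of Optimization-Based Controllers

Mestres, Allibhoy and Cortés [19] survey the known results. For twice differentiable data, Slater's condition gives point-Lipschitz and Hölder continuity, but not Lipschitz continuity [23]. Independence or constant rank conditions on the binding constraints give Lipschitz continuity [6], [18]. All of these conditions fail at a binding constraint that vanishes at $x^*$ but not nearby. Gfrerer and Klatte [11] obtain Hölder estimates at the reference point under second order qualifications. Agrawal, Lee and Panagou [1] recover Lipschitz continuity by changing the program.

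More is known for a single constraint. Continuity at the origin is governed by the small control property [10], [25], and the barrier function case is studied in [2]. For one scalar input and one CLF, Leyva and Espinoza [16, Lemma 4.2] prove a Lipschitz estimate under the margin condition used below. Theorem 3 addresses several constraints that vanish on different manifolds and are coupled through the cost.

For semialgebraic maps, continuity implies Hölder continuity with some exponent; see, e.g., [15]. The explicit exponents of [17] require a qualification, and their reciprocals are exponential in the numbers of variables and constraints. The effective Łojasiewicz inequality of Basu and Mohammad-Nezhad [5] can be applied to the rational pieces of a continuous minimizer, which have degree $O(nd)$. It gives a pointwise exponent with reciprocal $(O(nd))^{2m+14}$. Theorem 4 lowers this to $(O(d+nd/m))^{m-1}$.

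### B. Additional Definitions

Let $\Lambda=\{\lambda\in R^p:\lambda_i\ge0\text{ for }i\notin E\}$. Since the constraints are affine in $u$, a point $u\in\Phi(x)$ is the minimizer if and only if some $\lambda\in\Lambda$ satisfies the *KKT conditions*

$$
Hu+c+A^T\lambda=0,\qquad \lambda_i(A_iu-b_i)=0\quad\text{for all } i.\tag{2}
$$

By Carathéodory's theorem, $\lambda$ can be chosen so that the rows in its support are linearly independent.

A row is *binding* if it holds with equality, and it *vanishes* at $x^*$ if $A_i(x^*)=0$. The minimizer is *point-Lipschitz* at $x^*$ if $\|u(x)-u^*\|\le C\|x-x^*\|$ near $x^*$. The letter $C$ denotes constants that do not depend on the state.

## III. Two Results from the Literature

### A. Sufficient Conditions for Continuity

Let $I_{\rm A}(x)$ and $I_{\rm I}(x)$ index the non-vanishing inequalities that are, respectively, binding and slack at $u(x)$. Let $u_{\rm B}(x)$ minimize the cost with the rows in $E\cup I_{\rm A}(x^*)$ imposed as equalities. Let $u_{\rm S}(x)$ do the same with the rows that vanish at $x^*$ also imposed as equalities.

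**Theorem 1** ([21, Theorem 3]): The minimizer is continuous at $x^*$ if the following hold near $x^*$:

- H1.1) $\Phi(x)\neq\emptyset$
- H1.2) the data are twice continuously differentiable
- H1.3) $H(x)$ is positive definite
- H1.4) the rows defining $u_{\rm B}$ are linearly independent
- H1.5) $I_{\rm A}(x^*)\subset I_{\rm A}(x)$ and $I_{\rm I}(x^*)\subset I_{\rm I}(x)$
- H1.6) $u_{\rm S}(x)-u_{\rm B}(x)\to0$ as $x\to x^*$.

### B. Counting Solutions of Polynomial Systems

**Theorem 2** (Multihomogeneous Bézout bound [20]): Consider a square polynomial system whose unknowns form groups of sizes $n_1,\dots,n_l$. Suppose equation $i$ has degree at most $d_{ij}$ in group $j$. Then the number of isolated complex solutions is at most the coefficient of $\prod_jX_j^{n_j}$ in $\prod_i\sum_jd_{ij}X_j$.

Two standard facts are also used.

- For a dominant polynomial map from $\mathbb C^l$ to itself, the number of points in a general fiber equals the degree of the induced extension of function fields [12].
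- A nonnegative semialgebraic function of $t>0$ is either zero for all small $t$ or equal to $at^\alpha(1+o(1))$ as $t\downarrow0$, with $a>0$ and $\alpha$ rational [7].

## IV. Application to Feedback via Control Lyapunov Functions

### A. Lyapunov Rows

We call an inequality a *Lyapunov row* if it has the form

$$
\eta_i(x)^TB_i(x)\,\mu_i(x,u)\le\eta_i(x)^TS_i(x)\,\eta_i(x),\qquad \mu_i(x,u)=D_i(x)u+e_i(x),\tag{3}
$$

with $\eta_i(x^*)=0$. The vector $\eta_i$ is the error of the $i$th objective, and $\mu_i$ is the input channel acting on it. All other rows are called *ordinary*, including CLF constraints whose targets do not contain $x^*$. A Lyapunov row has a *strict margin* if

$$
\zeta^TS_i(x^*)\zeta>0\quad\text{whenever }\zeta\ne0\text{ and }B_i(x^*)^T\zeta=0.\tag{4}
$$

### B. Rapidly Exponentially Stabilizing CLFs

For outputs $y$ of relative degree two, set $\eta=(y,\dot y)$ and $\mu=\ddot y=L_f^2y+L_gL_fy\,u$. Then $\dot\eta=F\eta+G\mu$, where $F=\begin{bmatrix}0&I\\0&0\end{bmatrix}$ and $G=\begin{bmatrix}0\\I\end{bmatrix}$. Following [3], let $P>0$ solve $F^TP+PF-PGG^TP+Q=0$ with $Q>0$. Put $I_\varepsilon=\operatorname{diag}(\varepsilon^{-1}I,I)$, $P_\varepsilon=I_\varepsilon PI_\varepsilon$ and $V=\eta^TP_\varepsilon\eta$.

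The constraint $\dot V\le-(c_3/\varepsilon)V$ is (3) with

$$
B=2P_\varepsilon G,\qquad S=-\left(F^TP_\varepsilon+P_\varepsilon F+\tfrac{c_3}{\varepsilon}P_\varepsilon\right).
$$

Since $I_\varepsilon F=\varepsilon^{-1}FI_\varepsilon$ and $I_\varepsilon G=G$, the Riccati equation gives

$$
\varepsilon S=I_\varepsilon(Q-c_3P)I_\varepsilon-P_\varepsilon GG^TP_\varepsilon .
$$

Thus $B$ has full column rank, and (4) holds whenever $0<c_3<\lambda_{\min}(Q)/\lambda_{\max}(P)$.

For such $c_3$, Theorem 1 cannot be applied. The matrix $B$ has more rows than columns, so $B^T\zeta=0$ for some $\zeta\neq0$. At states with $\eta=t\zeta$ and $t\ne0$, the row imposed as an equality reads $0=t^2\zeta^TS\zeta$, which is false. These states accumulate at $x^*$ and $u_{\rm S}$ does not exist at them, so H1.6 fails.

## V. Continuity Under Vanishing Constraints

### A. Properties of Solutions to Quadratic Programs

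For an index set $I$ such that $A_I(x)$ has full row rank, put $\lambda^I=(A_IA_I^T)^{-1}(A_Iu^*-b_I)$. Call $I$ *admissible* at $x$ if the entries of $\lambda^I$ that belong to inequalities are nonnegative. Define

$$
\Gamma(x)=\max_{I\text{ admissible}}\|A_I(x)^T\lambda^I(x)\|,
$$

where the empty set is admissible and contributes $0$. The next proposition is a closed-form version of the classical link between continuity of minimizers and of feasible sets [9].

**Proposition 1:** For $x\in X$, $\Gamma(x)=\operatorname{dist}(u^*,\Phi(x))$. The minimizer is continuous at $x^*$ if and only if $\Gamma(x)\to0$ as $x\to x^*$ in $X$.

*Proof:* If $I$ is admissible, then $u^*-A_I^T\lambda^I$ satisfies the KKT conditions for projecting $u^*$ onto the polyhedron defined by the rows in $I$. That polyhedron contains $\Phi(x)$, so $\|A_I^T\lambda^I\|\le\operatorname{dist}(u^*,\Phi(x))$. The projection $v$ of $u^*$ onto $\Phi(x)$ has a multiplier with independent support, and this support gives equality. In particular $\Gamma(x)\le\|u(x)-u^*\|$, which proves necessity.

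For sufficiency, let $\delta(x)$ be the norm of the difference between the data at $x$ and at $x^*$. Write $u=u(x)$ and $w=u-u^*$, and let $\lambda^*$ be a multiplier at $x^*$. Since $\lambda^{*T}(A(x)u-b(x))\le0$,

$$
(H(x^*)u^*+c(x^*))^Tw=-\lambda^{*T}(A(x^*)u-b(x^*))\ge-C\delta(1+\|w\|).
$$

The same lower bound, with a larger $C$, holds for $(H(x)u^*+c(x))^Tw$. By optimality of $u$,

$$
(H(x)u+c(x))^Tw\le(H(x)u+c(x))^T(v-u^*)\le C(1+\|w\|)\Gamma .
$$

Subtracting gives $\|w\|^2\le C(1+\|w\|)(\Gamma+\delta)$, so $w\to0$ if $\Gamma\to0$. ∎

Theorem 1 is a special case. By H1.2–H1.4, $u_{\rm B}$ is continuous with $u_{\rm B}(x^*)=u^*$, so H1.6 gives $u_{\rm S}(x)\to u^*$. Hence $u_{\rm S}(x)$ satisfies the rows in $I_{\rm I}(x^*)$ near $x^*$, and it is feasible. Therefore $\Gamma\to0$. Hypothesis H1.5 is not needed.

The next proposition compares the half-spaces defined by one Lyapunov row at two states.

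**Proposition 2:** Let $\eta,B,S$ be Lipschitz near $x^*$ and satisfy (4). Put $a=B^T\eta$, $\beta=\eta^TS\eta$ and $K(x)=\{\mu:a(x)^T\mu\le\beta(x)\}$. Let $\Pi_x$ be the Euclidean projection onto $K(x)$. There is a neighborhood $U$ of $x^*$ on which

- i) $K(x)\neq\emptyset$ and $\|\Pi_x0\|\le C\|\eta(x)\|$
- ii) for each $M\ge0$ there is $C_M$ such that $\|\Pi_xv-\Pi_{x'}v\|\le C_M\|x-x'\|$ whenever $x,x'\in U$ and $\|v\|\le M\|\eta(x')\|$.

*Proof:* By (4) and compactness of the unit sphere, there are $\gamma>0$ and a bounded neighborhood $U$ on which

$$
\|a\|\le\gamma\|\eta\|\quad\Longrightarrow\quad\beta\ge\gamma\|\eta\|^2.\tag{5}
$$

Thus $K(x)$ is the whole space when $a=0$. Otherwise

$$
v-\Pi_xv=(a^Tv-\beta)_+\,a/\|a\|^2 .
$$

If $\Pi_x0\ne0$, then $\beta<0$, so $\|a\|>\gamma\|\eta\|$ and $\|\Pi_x0\|=|\beta|/\|a\|\le C\|\eta\|$. This proves i).

For ii), put $h=\|x-x'\|$ and $r=\|\eta(x')\|$, and let $L$ be a Lipschitz constant of $\eta$. If $r\le2Lh$, then i) and nonexpansiveness bound both $\|\Pi_xv\|$ and $\|\Pi_{x'}v\|$ by $C_Mh$.

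If $r>2Lh$, then $r/2\le\|\eta\|\le3r/2$ at both states. Suppose $a^Tv>\beta$ at one of them. By (5), either $\|a\|>\gamma r/2$ or $Mr\|a\|>\gamma r^2/4$. In both cases $\|a\|\ge\gamma_Mr$, where $\gamma_M=\gamma/(4M+4)$. Consequently, at both states,

$$
v-\Pi v=r\,\phi\!\left(\frac ar,\frac\beta{r^2},\frac vr\right),\qquad \phi(a,\beta,v)=\frac{(a^Tv-\beta)_+\,a}{\max\{\|a\|^2,\gamma_M^2\}} .
$$

The function $\phi$ is Lipschitz on bounded sets. Its arguments are bounded by a constant depending only on $M$, and they differ between the two states by at most $Ch/r$. This proves ii). ∎

### B. The Main Theorem

Let $\mathcal P(x)$ have Lyapunov rows $i=1,\dots,s$ and any number of ordinary rows. Say that *condition (Z) holds at $x$* if

$$
\mu_i(x,u(x))=0\quad\text{for every } i \text{ with }\eta_i(x)=0.\tag{Z}
$$

Checking (Z) requires solving the QP at $x$ only. In the setting of Section IV-B, it says that the minimizer does not accelerate any output that has already reached its target.

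**Theorem 3** [Main Theorem]: Suppose that

- H3.1) near $x^*$, $\Phi(x)\neq\emptyset$, and $H$, $c$, the ordinary rows and all $B_i,S_i,D_i,e_i$ are Lipschitz
- H3.2) each $\eta_i$ is continuously differentiable with surjective derivative at $x^*$, and each $B_i(x^*)$ has full column rank.

Consider also the two alternative hypotheses

- H3.3) the matrix $T(x)$ formed by $D_1,\dots,D_s$ and the equality rows has constant rank near $x^*$; and some feedback $v_0(x)\in\Phi(x)$, defined near $x^*$ and continuous at $x^*$, satisfies the ordinary inequalities strictly at $x^*$
- H3.4) each Lyapunov row has a strict margin; the derivative of $(\eta_1,\dots,\eta_s)$ is surjective at $x^*$; and the rows of $D_1(x^*),\dots,D_s(x^*)$, together with the ordinary rows binding at $u^*$, are linearly independent.

Then

- a) under H3.3, $u$ is continuous at $x^*$ if and only if (Z) holds at $x^*$
- b) under H3.4, the same equivalence holds, and continuity at $x^*$ implies that $u$ is point-Lipschitz at $x^*$
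- c) under H3.4, the following are equivalent: $u$ is continuous on a neighborhood of $x^*$; (Z) holds on a neighborhood of $x^*$; $u$ is Lipschitz on a neighborhood of $x^*$.

*Proof:* The proof has four parts.

*Necessity of (Z).* Let $\bar x$ be near $x^*$ with $\eta_i(\bar x)=0$, and let $v(x)\in\Phi(x)$ be any feedback that is continuous at $\bar x$. Put $\zeta=B_i(\bar x)\mu_i(\bar x,v(\bar x))$. By H3.2 there are states $x(t)\to\bar x$ with $\eta_i(x(t))=t\zeta$ for small $t>0$. Insert them in (3), divide by $t$, and let $t\downarrow0$. This gives $\|\zeta\|^2\le0$, so $\mu_i(\bar x,v(\bar x))=0$. Taking $v=u$ shows that continuity implies (Z) in a), b) and c).

*Sufficiency in a).* By (Z) and the first part applied to $v_0$, the vector $w=u^*-v_0(x^*)$ lies in $\ker T(x^*)$. The orthogonal projector $\pi(x)$ onto $\ker T(x)$ is continuous, because the rank is constant. For $0<\theta<1$ define

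$$
v_\theta(x)=v_0(x)+\theta\,\pi(x)w .
$$

This feedback has the same values of $\mu_i$ and of the equality rows as $v_0$. At $x^*$ it equals $(1-\theta)v_0(x^*)+\theta u^*$, which satisfies the ordinary inequalities strictly. So $v_\theta(x)\in\Phi(x)$ near $x^*$, and $\limsup_{x\to x^*}\Gamma(x)\le(1-\theta)\|w\|$. Let $\theta\uparrow1$ and apply Proposition 1.

*Sufficiency in b).* Delete the ordinary inequalities that are slack at $u^*$. By convexity this does not change the minimizer at $x^*$. If the reduced program has a minimizer that is point-Lipschitz at $x^*$, then the deleted rows stay slack and the two minimizers agree near $x^*$. We may therefore work with the reduced program.

Introduce variables $z=(z_1,\dots,z_s,z_0)$. Here $z_i=\mu_i(x,u)$ for $i\ge1$, and $z_0$ consists of the residuals of the remaining ordinary rows, completed by fixed linear forms in $u$. By H3.4 the completion can be chosen so that $u\mapsto z$ is an invertible affine map near $x^*$. The coefficients of this map and of its inverse are Lipschitz in $x$. The feasible set becomes

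$$
K_1(x)\times\dots\times K_s(x)\times K_0,
$$

with $K_i(x)$ as in Proposition 2 and $K_0$ a fixed closed convex cone. Let $\Pi_x$ now denote the projection onto this product.

The gradient of the cost is $W(x)z+w(x)$, where $W$ and $w$ are Lipschitz and $W$ is symmetric and uniformly positive definite. The minimizer $z(x)$ is bounded, since Proposition 2 i) supplies a bounded feasible point. We use the projection argument of [8], [26]. Fix $\tau>0$ and $\theta<1$ with $\|I-\tau W(x)\|\le\theta$ near $x^*$. Optimality reads

$$
z(x)=\Pi_x\,y(x),\qquad y(x):=z(x)-\tau\big(W(x)z(x)+w(x)\big).
$$

Call a state $x'$ *$M$-tame* if $\|y_i(x')\|\le M\|\eta_i(x')\|$ for $i=1,\dots,s$. For such $x'$ and any $x$ near $x^*$, put $h=\|x-x'\|$. The definition of $y$ and Proposition 2 ii) give

$$
\|y(x)-y(x')\|\le\theta\|z(x)-z(x')\|+Ch,\qquad \|z(x)-z(x')\|\le\|y(x)-y(x')\|+sC_Mh .
$$

Hence there is a constant $L_M$ such that

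$$
\|z(x)-z(x')\|+\|y(x)-y(x')\|\le L_M\|x-x'\|\quad\text{whenever $x'$ is $M$-tame}.\tag{6}
$$

The neighborhood on which (6) holds does not depend on $M$.

If $\eta_i(x)=0$, then $K_i(x)$ is the whole space, so $y_i(x)=z_i(x)=\mu_i(x,u(x))$. Thus (Z) at $x^*$ says that $x^*$ is $0$-tame, and (6) proves b).

*Sufficiency in c).* Suppose (Z) holds near $x^*$. By H3.4, after a bi-Lipschitz change of state coordinates we may assume that $x^*=0$ and that $\eta_1,\dots,\eta_s$ are disjoint blocks of coordinates of $x$. Work in a small ball centered at $0$. In this ball, $y_i(x)=0$ whenever $\eta_i(x)=0$.

We claim that there are constants $M_j$ such that every state with at most $j$ nonzero blocks $\eta_i$ is $M_j$-tame. For $j=0$ take $M_0=0$. Let $x$ have $j\ge1$ nonzero blocks, and let $\eta_l(x)$ be one of smallest norm among them. Set this block to zero to obtain a state $x'$ in the ball. Then $x'$ is $M_{j-1}$-tame and $\|x-x'\|=\|\eta_l(x)\|$. For every $i$ with $\eta_i(x)\ne0$, (6) gives

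$$
\|y_i(x)\|\le M_{j-1}\|\eta_i(x')\|+L_{M_{j-1}}\|\eta_l(x)\|\le\big(M_{j-1}+L_{M_{j-1}}\big)\|\eta_i(x)\| .
$$

For the other indices $y_i(x)=0$. This proves the claim with $M_j=M_{j-1}+L_{M_{j-1}}$.

All states in the ball are therefore $M_s$-tame. By (6), $z$ is Lipschitz there, and so is $u$. Lipschitz continuity implies continuity, which closes the cycle of implications in c). ∎

## VI. Smoothness Under Arbitrary Degeneracy

This section drops the structure (3) and assumes polynomial data instead. Rigid-body models with polynomial or trigonometric-polynomial data have this form locally, after half-angle substitutions and multiplication by positive denominators.

### A. A Degree Bound for Optimal Values

Applying Bézout bounds to perturbed Lagrange systems is a known technique [13], [22], [24]. The point here is that the unknowns that enter linearly contribute only a binomial factor.

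**Proposition 3:** Let $k\ge0$ and $N,d\ge1$. Let $g_1,\dots,g_l$ be real polynomials in $(t,\xi,z)\in R\times R^k\times R^N$, of degree at most $d$ in $\xi$ and at most one in $z$. For a linear form $\ell$, put

$$
\varphi(t)=\sup\{\ell(z):g_j(t,\xi,z)\le0\text{ for all }j\},\qquad \kappa=(2d)^k\binom{2N+2k}{k}.
$$

There are finitely many nonzero complex polynomials in $(t,v)$, each of degree at most $\kappa$ in $v$, whose product vanishes at $(t,\varphi(t))$ whenever $\varphi(t)$ is finite.

*Proof:* Write $w=(\xi,z)$. Add the polynomials $\pm\rho w_i-1$ to the list $g_j$, where $\rho>0$ is a parameter. For vectors $\epsilon\ge0$ and $\gamma$, define

$$
\psi(t,\rho,\epsilon,\gamma)=\max\{\ell(z)+\gamma^Tw:\ g_j\le\epsilon_j\text{ for all }j\}.
$$

We consider only pairs $(t,\rho)$ for which this problem is feasible at $\epsilon=0$. Its feasible sets are compact. Hence $\psi$ is continuous in $\gamma$, and also continuous as $\epsilon$ approaches a limit from above.

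*One relation for each active set.* For an index set $I$ of size $r\le k+N$ and multipliers $y\in R^r$, define the polynomials

$$
\epsilon_I=g_I,\qquad \gamma=\sum_{j\in I}y_j\nabla_wg_j-\nabla_w\ell,\qquad v=\ell(z)+\gamma^Tw\tag{7}
$$

in $(t,\rho,w,y)$. We claim that they satisfy an identity $R_I(t,\rho,\epsilon_I,\gamma,v)=0$, where $R_I\ne0$ has degree at most $\kappa$ in $v$.

If $t,\rho,\epsilon_I,\gamma$ are algebraically dependent, any relation among them will do. Otherwise $(t,\rho,w,y)\mapsto(t,\rho,\epsilon_I,\gamma)$ is a dominant map between complex spaces of equal dimension. A general fiber is the finite solution set of a square system in the groups $\xi,z,y$. This system has $r$ equations of degrees at most $(d,1,0)$, $N$ of degrees at most $(d,0,1)$, and $k$ of degrees at most $(d,1,1)$. By Theorem 2, the size of the fiber is at most the coefficient of $X_1^kX_2^NX_3^r$ in

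$$
(dX_1+X_2)^r(dX_1+X_3)^N(dX_1+X_2+X_3)^k .
$$

Choose the $k$ factors that supply $X_1$. At most $k$ of the other factors then offer a choice, each between two terms. So the coefficient is at most $\binom{r+N+k}{k}d^k2^k\le\kappa$. The field extension therefore has degree at most $\kappa$. The minimal polynomial of $v$, with denominators cleared, is the required $R_I$.

*The product vanishes on the graph of $\psi$.* Fix $t,\rho,\gamma$. By Sard's theorem, for almost every $\epsilon$ the vector $\epsilon_I$ is a regular value of $w\mapsto g_I$ for every index set $I$. For such $\epsilon$, the active gradients at a maximizer are independent. There are then at most $k+N$ of them, multipliers exist, and (7) holds with $v=\psi$. Thus $\prod_IR_I$ vanishes at $v=\psi$. By continuity from above, this holds for every $\epsilon\ge0$.

*Removing the parameters.* Choose one coordinate of $\gamma$. Divide each factor by the highest power of that coordinate dividing it, and let the coordinate decrease to zero. The resulting factors are nonzero, their degrees in $v$ have not grown, and their product vanishes at the limiting value of $\psi$. Repeat this for the other coordinates of $\gamma$, then for those of $\epsilon$, and finally for $\rho$. The last step is valid because, when $\varphi(t)$ is finite, the problem is feasible for small $\rho$ and $\psi(t,\rho,0,0)\to\varphi(t)$ as $\rho\downarrow0$. ∎

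### B. Hölder Exponents

Define

$$
\kappa_k=(2d)^k\binom{8n+2k}{k},\qquad \Theta=d\left(1+\frac nm\right).
$$

For $m\ge2$ and $k\in\{m-1,m\}$, the bound $\binom ak\le(ea/k)^k$ gives $\kappa_k\le(87\Theta)^k$.

**Theorem 4:** Let the data of $\mathcal P(x)$ be polynomials of degree at most $d$, where $d\ge1$.

- a) If $u$ is continuous at $x^*$, then $\|u(x)-u^*\|\le C\|x-x^*\|^{1/\kappa_{m-1}}$ for $x\in X$ near $x^*$.
- b) If $u$ is continuous on a closed axis-parallel cube $\Omega\subset X$, then $\|u(x)-u(x')\|\le C\|x-x'\|^{1/\kappa_m}$ on $\Omega$.

*Proof:* By (2), the graph of $u$ is the projection of the union, over index sets $I$ with $|I|\le n$, of the sets

$$
\big\{(x,u,\lambda_I):\ u\in\Phi(x),\ A_Iu=b_I,\ \lambda_i\ge0\ (i\in I\setminus E),\ Hu+c+A_I^T\lambda_I=0\big\}.\tag{8}
$$

Each condition in (8) has degree at most $d$ in $x$ and at most one in $(u,\lambda_I)$. Equalities are treated as pairs of inequalities.

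For a), take $x^*=0$ and define

$$
\omega(t)=\sup\{\|u(x)-u^*\|_\infty:\ x\in X,\ \|x\|_\infty=t\},
$$

with value $0$ if the set is empty. On each face $x_j=\pm t$, let $\xi$ be the other $m-1$ coordinates, and let $z=(u-u^*,\lambda_I)$. Then $\omega$ is the maximum of $0$ and finitely many functions of the type in Proposition 3, with $k=m-1$ and $N\le2n$.

For b), let $\mathbf e_j$ be the coordinate vectors and define

$$
\omega(t)=\max\{\|u(x+t\mathbf e_j)-u(x)\|_\infty:\ 1\le j\le m,\ x\in\Omega,\ x+t\mathbf e_j\in\Omega\}.
$$

Use two copies of (8) and take $\xi=x$. This gives the same representation with $k=m$ and $N\le4n$.

In both cases $\omega$ is semialgebraic and tends to $0$ as $t\downarrow0$. Unless it vanishes for all small $t$, we have $\omega(t)=at^\alpha(1+o(1))$ with $a,\alpha>0$. By Proposition 3, one nonzero polynomial $\sum_{j\le\kappa_k}r_j(t)v^j$ vanishes at $(t,\omega(t))$ along a sequence $t\downarrow0$. Two of its terms must have the same order in $t$, since otherwise one would dominate. Thus

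$$
\operatorname{ord}r_i+i\alpha=\operatorname{ord}r_j+j\alpha\quad\text{for some } 0\le j<i\le\kappa_k .
$$

So $(i-j)\alpha$ is a positive integer, and $\alpha\ge1/\kappa_k$. This proves a). For b), join $x$ to $x'$ by $m$ coordinate segments inside $\Omega$. ∎

### C. Smooth Data

**Corollary 1:** Let $r\ge0$ be an integer and let the data be of class $C^{r+2}$. Suppose there are $R,\sigma>0$ such that, near $x^*$,

$$
\lambda^Tb(x)+R\|A(x)^T\lambda\|\ge\sigma\|x-x^*\|^r\|\lambda\|\quad\text{for all }\lambda\in\Lambda.\tag{9}
$$

Let $\tilde u$ be the minimizer obtained by replacing the data with their Taylor polynomials of degree $r+1$ at $x^*$. Then $u$ and $\tilde u$ are defined near $x^*$, and $\|u(x)-\tilde u(x)\|\le C\|x-x^*\|$. Consequently, continuity of $u$ at $x^*$ depends only on those Taylor polynomials, and it implies the estimate of Theorem 4 a) with $d=r+1$.

Without equality rows, (9) holds if some bounded feedback satisfies every inequality with slack at least $\sigma\|x-x^*\|^r$.

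*Proof:* Put $h=\|x-x^*\|$. The two sets of data differ by $O(h^{r+2})$, so both satisfy (9) with $\sigma/2$ near $x^*$.

If no feasible point had norm at most $R$, separation would give $\lambda\in\Lambda$ with $\lambda^T(Av-b)>0$ for all $\|v\|\le R$. This contradicts (9). Hence both minimizers exist and are bounded.

For a multiplier $\lambda$ of $u$, the quantities $A^T\lambda=-(Hu+c)$ and $\lambda^Tb=\lambda^TAu$ are bounded. So (9) gives $\|\lambda\|\le Ch^{-r}$ for $h>0$. Since $\lambda^T(\tilde A\tilde u-\tilde b)\le0$,

$$
(Hu+c)^T(u-\tilde u)=\lambda^T(A\tilde u-b)\le Ch^{-r}h^{r+2}=Ch^2 .
$$

In the same way $(\tilde H\tilde u+\tilde c)^T(\tilde u-u)\le Ch^2$. Adding the two inequalities gives $\|u-\tilde u\|^2\le Ch^2$. ∎

## VII. Case Study: Analytic Examples

### A. The Hypotheses of the Main Theorem

The rank condition in H3.3 cannot be dropped. Minimize $\frac12\|u-(0,1)\|^2$ subject to

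$$
x_1u_1\le x_1^2,\qquad x_2(u_1+x_3u_2)\le x_2^2 .
$$

The feedback $v_0=0$ is feasible, and (Z) holds at the origin, where $u^*=(0,1)$. At $x=(\tau^2,-\tau^2,-\tau)$ with $\tau>0$, the constraints force $u_2\le2\tau$. So the minimizer is discontinuous at the origin.

In part c), H3.4 cannot be replaced by H3.3. Robinson's example [23] satisfies H3.3 with $s=0$, and its minimizer is continuous but not Lipschitz.

### B. The Order of the Exponents Is Optimal

The next construction adapts the chains of monomial equations used in lower bounds for Łojasiewicz exponents [5], [14].

**Theorem 5:** Let $m\ge2$ and $n,d\ge1$. There are two programs of degree at most $d$ that satisfy H1.1–H1.6 at $x^*=0$, have minimizers continuous on $R^m$, and have the following properties.

- a) For the first, the estimate in Theorem 4 a) fails with every exponent above $(\Theta/20)^{-(m-1)}$.
- b) For the second, the estimate in Theorem 4 b) fails on every cube centered at $0$, with every exponent above $(\Theta/20)^{-m}$.

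*Proof:* Put $L=\lceil n/(3m)\rceil$, so that $\Theta\le4dL$. If $dL\le5$, then $\Theta\le20$, and the unconstrained program with minimizer $x_1\mathbf e_1$ proves both claims. Otherwise put $\nu=\lfloor dL/2\rfloor-1$. Then $\nu\ge2$, $2\nu+2\le dL$ and $\nu\ge dL/4\ge\Theta/16$.

*Realizing a quotient.* Let $f_0$ be a monomial and let $f_1$ be a sum of $3m-2$ terms, each a constant times a monomial. Assume that all these monomials have degrees between $1$ and $dL$, that $f_1>0$ away from $0$, and that $f_0/f_1\to0$ at $0$.

Factor each of the $3m-1$ terms as $q_1\cdots q_L$, with $\deg q_j\le d$ and $q_L(0)=0$. For each term introduce inputs $w_1,\dots,w_{L-1}$ and equalities $w_j=q_jw_{j-1}$. Here $w_0=u_1$ for the terms of $f_1$, and $w_0=1$ for $f_0$. This uses $1+(3m-1)(L-1)\le n$ inputs, and any others are left unconstrained. Impose the single inequality

$$
(q_Lw_{L-1})_{f_0}-\sum_{\text{terms of }f_1}q_Lw_{L-1}\le0,
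$$

and minimize $\frac12\|u\|^2$.

On the solutions of the equalities, the inequality reads $f_1u_1\ge f_0$. With the unused inputs set to zero, the cost is $a(x)u_1^2+a_0(x)$, where $a\ge\frac12$. Therefore $u_1(x)=\max\{0,f_0/f_1\}$ for $x\ne0$, and $u_1(0)=0$. The other inputs are polynomials in $(x,u_1)$, so $u$ is continuous.

The equalities are triangular, hence independent, and the only inequality vanishes at $0$. This gives H1.1–H1.5. The first components of $u_{\rm B}$ and $u_{\rm S}$ are $0$ and $f_0/f_1$, which gives H1.6.

*Part a).* Write $\sigma=x_m$ and take

$$
f_0=x_1\sigma^{2\nu+1},\qquad f_1=\sigma^{2\nu+2}+\sum_{j=1}^{m-2}(x_j^\nu-x_{j+1}\sigma^{\nu-1})^2+(x_{m-1}^\nu-\sigma^{\nu+1})^2 .
$$

The polynomial $f_1$ vanishes only at $0$, and $f_0=0$ when $\sigma=0$. For $\sigma\ne0$, set $y_j=x_j/\sigma$ for $j<m$ and $y_m=\sigma$. Then

$$
\frac{f_0}{f_1}=\frac{y_1\sigma^2}{\varrho^2},\qquad \varrho^2:=\sigma^2+\sum_{j<m}(y_j^\nu-y_{j+1})^2 .
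$$

We have $|y_m|\le\varrho$ and $|y_j|^\nu\le|y_{j+1}|+\varrho$. Since $3^{1/\nu}\le2$, downward induction gives $|y_j|\le2\max\{\varrho,\varrho^{\nu^{j-m}}\}$. Put $K=\nu^{m-1}$. Because $\varrho\ge|\sigma|$, it follows that

$$
|f_0/f_1|\le2\max\{|\sigma|,|\sigma|^{1/K}\}\to0 .
$$

On the curve $\sigma=\tau^K$, $x_j=\sigma\tau^{\nu^{j-1}}$ ($j<m$), with $0<\tau<1$, we have $u_1=\tau$ and $\|x\|_\infty=\tau^K$. So no exponent above $\nu^{-(m-1)}$ is valid.

*Part b).* Take

$$
f_0=x_1x_m^{2\nu},\qquad f_1=x_m^{2\nu}+\sum_{j<m}(x_{j+1}-x_j^\nu)^2 .
$$

Again $f_1$ vanishes only at $0$, and $|f_0/f_1|\le|x_1|$. At the state with $x_j=\tau^{\nu^{j-1}}$ we have $u_1=\tau$. Increase $x_m$ by $h=x_m^\nu=\tau^{\nu^m}$. Since $(x_m+h)^{2\nu}=h^2(1+o(1))$, the new value of $u_1$ is $\tau(\frac12+o(1))$. So no exponent above $\nu^{-m}$ is valid. ∎

## VIII. Case Study: Setpoint Regulation for the Compass Gait Walker

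Consider the fully actuated model $M(q)\ddot q+N(q,\dot q)=u$ studied in [21]. The outputs are $y_i=q_i-q_i^d$ for $i=1,2$, the state of interest is $x^*=(q^d,0)$, and the cost is $\frac12u^Tu$. Use the CLFs of Section IV-B with $0<c_3<\lambda_{\min}(Q)/\lambda_{\max}(P)$. Here $\mu=M^{-1}(u-N)$, and H3.1, H3.2 and H3.4 hold. Since $u^*=0$, condition (Z) at $x^*$ reads $N(x^*)=0$.

### A. One CLF for Both Joints

The target consists of $x^*$ alone. By Theorem 3, the controller is discontinuous at $x^*$ if $N(x^*)\ne0$, and it is Lipschitz near $x^*$ if $N(x^*)=0$. This agrees with the simulations in [21], which follow one line through $x^*$, with and without gravity. Theorem 1 does not cover the zero-gravity case, because H1.6 fails along other directions.

### B. One CLF for Each Joint

Set gravity to zero, so that $N=0$ whenever $\dot q=0$. The controller is then point-Lipschitz at $x^*$. Now take a nearby state with $\dot q=0$, $q_1=q_1^d$ and $q_2\ne q_2^d$. The first row is void, and the second has negative right-hand side $-(c_3/\varepsilon)V$. So $u$ is a nonzero multiple of $M^{-1}\mathbf e_2$, and $\mu_1$ is a nonzero multiple of

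$$
(M^{-2})_{12}=-\frac{M_{12}(M_{11}+M_{22})}{(\det M)^2}.
$$

If $M_{12}(q^d)\ne0$, condition (Z) fails at these states. The controller is thus discontinuous at states arbitrarily close to $x^*$, although it is continuous at $x^*$ itself.

Changing the cost to $\frac12\mu^T\mu$ decouples the two rows. Condition (Z) then holds everywhere, and the controller is Lipschitz near $x^*$, with or without gravity.

## IX. Conclusion

For QPs with CLF constraints, and under the hypotheses of Theorem 3, continuity is decided by the value of the minimizer at one state. Under the margin and independence hypothesis, continuity on a neighborhood already gives the Lipschitz property needed for a well-posed closed loop.

For polynomial data with arbitrary degeneracy, continuity gives Hölder continuity. When $m\ge2$, the reciprocals of the worst exponents lie between $(\Theta/20)^k$ and $(87\Theta)^k$, with $k=m-1$ at a point and $k=m$ on a cube. The best constants in the base are not determined here, nor is the exact modulus of continuity under H3.3 alone.
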